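# Cycles, Stability, and Dimension: The Diagonal r = p Cannot Be Improved in d-Dimensional Elections for p ≤ (d−1)/(d+1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee is $(p,r)$-stable, in the sense of Scriven and Kohli, if no $p$-fraction of the voters can name one outsider, and more than a $(1-r)$-fraction of the members, such that they all prefer the outsider to each of those members. Long Condorcet cycles rule out any guarantee with $r>p$, but they require many spatial dimensions. We show that a fixed dimension is enough. For every $d\ge2$, $p\le\frac{d-1}{d+1}$, $r>p$ and committee size, some $d$-dimensional Euclidean election has no $(p,r)$-stable committee. We also prove a converse for party list elections. Call a profile *extremal at $p$* if it admits no $(p,r)$-stable committee for any $r>p$ and any committee size. For $\frac12<p<1$, every extremal profile contains a truncated Condorcet cycle. For odd $d\ge3$ and $p=q/N<1$ in lowest terms, a $d$-dimensional extremal profile exists if and only if $\frac{q-1}{N}\le\frac{d-1}{d+1}$. In even dimensions our two bounds do not meet.

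## 1 Introduction

Multiwinner elections are often expected to protect a share of the seats for every large group of voters. Scriven and Kohli [11] express this goal with two parameters: $p$ is the size of the group, and $r$ is the share of the $k$ seats that is protected.

They show that a $(p,r)$-stable committee need not exist when $\lceil rk\rceil\lfloor 1/p\rfloor>k$ (their Corollary 6). For complete party list elections with an odd number of voters and $\ell$ parties in the top majority component, they show that $(\frac12,r)$-stability is achievable when $r\le\frac12-\frac{\ell}{2k}$ (their Theorem 8). They then ask for restricted domains in which the achievable points can be described more precisely.

For unrestricted preferences and large committees, the boundary is the diagonal $r=p$. Points below it are achievable by a theorem of Song, Nguyen and Lin [12], and points above it are excluded by Condorcet cycles. However, a Condorcet cycle on $N$ alternatives needs $N-1$ dimensions [2]. One might therefore hope to do better when voters and parties lie in a low-dimensional policy space. We obtain three results on this question.

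- **A construction.** In dimension $d\ge2$, nothing above the diagonal can be guaranteed for $p\le\frac{d-1}{d+1}$ (Corollary 1). The plane covers every $p\le\frac13$, and three dimensions cover every $p\le\frac12$.
- **A structure theorem.** For $\frac12<p<1$, a party profile can be extremal only if it contains a specific truncated cycle (Theorem 1). This holds in every preference domain.
- **An exact classification in odd dimensions.** For odd $d\ge3$, we find every $p$ at which a $d$-dimensional profile can be extremal (Theorem 4). For $d=3$, these are the rationals $p\le\frac12$ and the values $\frac{m+1}{2m}$ for integers $m\geq1$.

At the remaining values of $p$, the classification says that each profile beats the diagonal. It does not give a margin that is uniform over profiles. We obtain a uniform margin only for large supermajorities (Proposition 2).

Section 2 fixes notation. Section 3 introduces cyclic profiles, and Section 4 studies their dimension. Section 5 applies the results to party lists, and Section 6 discusses what remains open. Proofs appear in the Appendices.

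### 1.1 Related Works

Song, Nguyen and Lin [12] call a set $(t,\alpha)$-undominated if, for each outsider, at most an $\alpha$-fraction of voters rank fewer than $t$ members above it. They prove that such sets exist with size $(1+o(1))t/\alpha$ as $t\to\infty$. Taking $t=\lceil rk\rceil$ and $r<\alpha<p$, and filling any spare seats arbitrarily, gives a $(p,r)$-stable committee for large $k$. They also prove nonexistence when $\alpha<\frac{t+1}{k+1}$. That bound concerns their stronger requirement and does not restrict the dimension.

In the spatial model, Greenberg [5] identified the threshold $\frac{d}{d+1}$ above which an undefeated alternative exists. Lassota, Vetta and von Stengel [8] and de Azevedo and Hennebelle [4] study small Condorcet winning sets in the plane. The latter round points to their nearest candidates, as we do in Proposition 2. That proposition also uses an extremal-intersection argument familiar from Hadwiger and Debrunner [6] and Mustafa and Ray [9]. Pilz and Schnider [10] prove related statements for half-spaces.

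Our structure theorem starts from a digraph on candidate–coalition pairs that appears in Colinot and Newman [3]. Our dimension bound extends the observation of Bogomolnaia and Laslier [2] from full to truncated cycles. The same numerical thresholds govern the topology of nerves of circular arcs [1], although our proof is elementary. To our knowledge, the embedding and the classification are new.

## 2 Preliminaries

There are $n$ voters with strict rankings, and $p,r\in(0,1]$.

**Definition 1** ([11]). A committee $S$ of size $k$ *violates $(p,r)$-stability* if there are a candidate $c\notin S$, a set $V^*$ of at least $pn$ voters, and a set $S^*\subseteq S$ with $|S^*|>(1-r)k$, such that every voter in $V^*$ prefers $c$ to every member of $S^*$. Otherwise $S$ is *$(p,r)$-stable*.

A *profile* $\Pi$ gives each voter a ranking of finitely many parties. A *subprofile* is obtained by deleting voters and parties.

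A *$k$-expansion* of $\Pi$ replaces each party with $k$ candidates, and each voter compares candidates of different parties as she compares the parties. When all voters also share one order within each party, we obtain the complete party list election $\Pi_k$.

**Definition 2.** A profile or election is *$d$-Euclidean* if its voters and alternatives can be placed in $\mathbb R^d$ so that every voter ranks the alternatives by increasing distance.

A $d$-Euclidean profile has a $d$-Euclidean $k$-expansion for every $k$: place $k$ generic points very close to each party.

A *challenge* is a pair $(c,K)$, where $c$ is a party and $K$ is a set of at least $pn$ voters. It *beats* the set $B(c,K)$ of parties that everyone in $K$ ranks below $c$. Define
$$\rho(\Pi,p)=1-\min_{\mu}\max_{(c,K)}\mu\big(B(c,K)\big),$$
where $\mu$ ranges over probability distributions on the parties. This number is rational and is non-decreasing in $p$. It is the best value of $r$ for large committees, in the following sense.

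**Lemma 1.** *For every profile $\Pi$:*

1. *If $r>\rho(\Pi,p)$, then no $k$-expansion of $\Pi$, for any $k$, has a $(p,r)$-stable committee of size $k$.*
2. *If $r<\rho(\Pi,p)$, then $\Pi_k$ has such a committee for all large $k$.*
3. *$\rho(\Pi,p)\ge p$.*

**Definition 3.** A profile $\Pi$ is *extremal at $p$* if $\rho(\Pi,p)=p$.

By Lemma 1, this holds exactly when no $\Pi_k$ has a $(p,r)$-stable committee with $r>p$.

## 3 Cyclic Profiles

**Definition 4.** Let $1\le q<N$. A profile is *$(N,q)$-cyclic* if its voters and its parties are both indexed by $\mathbb Z_N$, and the ranking of each voter $v$ begins
$$v\succ v+1\succ\dots\succ v+q-1 .$$

The last $N-q$ positions of each ranking are unconstrained. This freedom is what allows a low dimension, and it does not weaken the example.

**Proposition 1.** *Every $(N,q)$-cyclic profile is extremal at $q/N$.*

For strict majorities, these profiles are the only source of extremality.

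**Theorem 1.** *Let $\frac12<p<1$, and suppose $\Pi$ is extremal at $p$. Write $p=q/N$ in lowest terms. Then $\Pi$ has an $(N,q)$-cyclic subprofile.*

Thus, for rational $p\in(\frac12,1)$, a domain closed under taking subprofiles contains an extremal profile if and only if it contains an $(N,q)$-cyclic one.

## 4 Dimension

### 4.1 The Construction

**Theorem 2.** *Let $d\ge2$ and $1\le q<N$. If $\frac{q-1}{N}\le\frac{d-1}{d+1}$, then there is a $d$-Euclidean $(N,q)$-cyclic profile.*

The idea is easiest to see in the plane. Take three equal, mutually tangent circles, and split the cycle into three blocks. The parties of each block lie on one circle and converge very quickly to its point of contact with the next circle.

The voters of that block sit near the center of the next circle. They see their own block and the following block as almost equidistant, and the third block as far away. A small displacement of a voter then orders these two blocks as required. It is too small to affect the earlier parties of her own block, which lie slightly farther outside her circle and remain at the bottom of her ranking.

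**Corollary 1.** *Let $d\ge2$, $p\le\frac{d-1}{d+1}$ and $r>p$. There is a $d$-Euclidean profile $\Pi$ such that no $\Pi_k$ has a $(p,r)$-stable committee. For every $k$, there is also a $d$-Euclidean election over individual candidates with no $(p,r)$-stable committee of size $k$.*

### 4.2 An Obstruction

**Theorem 3.** *Let $d\ge2$, and suppose some $(N,q)$-cyclic profile is $d$-Euclidean.*

1. *If $d$ is odd, then $\frac{q-1}{N}\le\frac{d-1}{d+1}$.*
2. *If $d$ is even, then $\frac{q-1}{N}<\frac{d}{d+2}$.*

Theorem 2 is therefore exact in odd dimensions. The first bound does not extend to even dimensions, as the next example shows.

**Example 1.** Place parties $0,\dots,4$ in order on a circle, with arcs
$$(g_0,\dots,g_4)=(72^\circ,74^\circ,71^\circ,73^\circ,70^\circ),$$
where $g_v$ joins $v$ to $v+1$. For each $v\ne0$ we have $g_{v+1}<g_{v-1}$. A voter on the circle just before the midpoint of $g_v$ therefore ranks $v,v+1,v+2$ first, in that order.

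Now push parties 3 and 4 slightly outward. Place voter 0 at the center, and move her a much smaller distance toward party 0. Her ranking begins $0,1,2$. This is a 2-Euclidean $(5,3)$-cyclic profile, although $\frac25>\frac13$.

### 4.3 Large Supermajorities

For large $p$, bounded dimension gives a uniform improvement. The first statement below is Greenberg's threshold [5].

**Proposition 2.** *Let $\Pi$ be $d$-Euclidean. If $p>\frac d{d+1}$, then $\rho(\Pi,p)=1$. If $p>\frac{2d-1}{2d+1}$, then $\rho(\Pi,p)\ge\frac d{d+1}$.*

By Example 1, the second threshold cannot be lowered when $d=2$.

## 5 Applications to Party List Preferences

Combining Sections 3 and 4 gives the classification.

**Theorem 4.** *Let $p=q/N<1$ be in lowest terms.*

1. *For odd $d\ge3$, some $d$-Euclidean profile is extremal at $p$ if and only if $\frac{q-1}{N}\le\frac{d-1}{d+1}$.*
2. *For even $d\ge2$, this condition is sufficient, and $\frac{q-1}{N}<\frac{d}{d+2}$ is necessary.*

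In odd dimension $d\geq 3$, the extremal values are thus dense in $(0,\frac{d-1}{d+1}]$. For each $\varepsilon>0$, only finitely many exceed $\frac{d-1}{d+1}+\varepsilon$.

Let $R_d(p)$ be the infimum of $\rho(\Pi,p)$ over all $d$-Euclidean profiles.

**Corollary 2.** *For every $d\ge2$,*
$$R_d(p)=\begin{cases}p&\text{if }0<p\le\frac{d-1}{d+1},\\[2pt] \frac d{d+1}&\text{if }\frac{2d-1}{2d+1}<p\le\frac d{d+1},\\[2pt] 1&\text{if }p>\frac d{d+1}.\end{cases}$$

Finally, we determine how far Theorem 8 of [11] can be improved as $k\to\infty$, for odd $\ell$. The inequality below is essentially the tournament game bound of Kizilkaya, Kalayci, Kempe and Micha [7]. The new point is that three dimensions attain it.

**Corollary 3.** *Suppose $n$ is odd and the top component of the majority tournament of $\Pi$ has $\ell$ parties. Then $\rho(\Pi,\frac12)\ge\frac12+\frac1{2\ell}$. For every odd $\ell\ge3$, equality holds for a 3-Euclidean profile with $\ell$ voters and $\ell$ parties.*

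## 6 Discussion

For $p\le\frac{d-1}{d+1}$, restricting preferences to $d\geq2$ dimensions does not move the large-committee boundary of $(p,r)$-stability. In odd dimensions, we also identified every larger $p$ at which a profile can meet the diagonal exactly.

Two questions remain. The first is to close the gap in even dimensions. For example, is there a 2-Euclidean $(2q-1,q)$-cyclic profile for every $q\ge2$? The second is to determine $R_d(p)$ on the interval that Corollary 2 omits. A version of Theorem 1 for nearly extremal profiles would be a natural first step.

## References

[1] M. Adamaszek, H. Adams, F. Frick, C. Peterson and C. Previte-Johnson. Nerve complexes of circular arcs. *Discrete & Computational Geometry* 56, 2016.

[2] A. Bogomolnaia and J.-F. Laslier. Euclidean preferences. *Journal of Mathematical Economics* 43, 2007.

[3] P. Colinot and A. Newman. Elections, fractional dichromatic number and domination in tournaments and digraphs. arXiv:2609.35186.

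[4] G. de Azevedo and U. Hennebelle. Condorcet-winning sets and peer selection in planar metric elections. arXiv:2608.27653.

[5] J. Greenberg. Consistent majority rules over compact sets of alternatives. *Econometrica* 47, 1979.

[6] H. Hadwiger and H. Debrunner. Über eine Variante zum Hellyschen Satz. *Archiv der Mathematik* 8, 1957.

[7] F. E. Kizilkaya, Y. H. Kalayci, D. Kempe and E. Micha. The percentile distortion of asymmetric maximal lotteries and the surprising equivalence to the Caccetta–Häggkvist conjecture. arXiv:2612.20914.

[8] A. Lassota, A. Vetta and B. von Stengel. The Condorcet dimension of metric spaces. arXiv:2410.09201.

[9] N. Mustafa and S. Ray. An optimal extension of the centerpoint theorem. *Computational Geometry* 42, 2009.

[10] A. Pilz and P. Schnider. Extending the centerpoint theorem to multiple points. *ISAAC*, 2018.

[11] K. Scriven and N. Kohli. Coalitions, stability, and majority jackpots: Frameworks for unifying majoritarian and proportional allocation in multiwinner elections. arXiv:2611.02325.

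[12] H. Song, T. Nguyen and Y.-S. Lin. A few good choices. arXiv:2506.22133.

# Appendices

## A Proofs for Sections 2 and 3

### Proof of Lemma 1

Write $\rho=\rho(\Pi,p)$.

(1) Given a committee, let $\mu$ be its vector of seat shares. Some challenge $(c,K)$ beats parties holding at least $(1-\rho)k>(1-r)k$ seats. This number is positive and $c\notin B(c,K)$, so party $c$ has an unelected candidate. That candidate and $K$ witness a violation.

(2) Suppose there are $h$ parties. Take an optimal $\mu$, and round each $k\mu(b)$ up or down so that the total is $k$. Fill each party's seats from the top of its list.

Suppose $V^*$ has at least $pn$ voters and prefers an outsider from party $c$ to all of $S^*$. Every voter ranks that outsider below the elected members of its own list. So the parties represented in $S^*$ lie in $B(c,V^*)$. Hence $|S^*|\le(1-\rho)k+h$, which is at most $(1-r)k$ for large $k$.

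(3) Let $\mu$ be the first-preference shares. No voter in $K$ has her first choice in $B(c,K)$, so $\mu(B(c,K))\le1-p$. ∎

### Proof of Proposition 1

The voters $c-q+1,\dots,c$ all prefer party $c$ to each of $c+1,\dots,c+N-q$. Under any $\mu$, these $N$ challenges beat an average weight of at least $1-q/N$. Thus $\rho\le q/N$, and Lemma 1(3) gives equality. ∎

### Proof of Theorem 1

Let $\delta=1-p$. By the minimax theorem, there is a distribution $y$ on challenges under which every party is beaten with probability at least $\delta$. Let $D$ be its support.

Draw an arc $(c,K)\to(b,K')$ in $D$ whenever $b\in B(c,K)$. There are no loops. There are no 2-cycles either, because any two coalitions share a voter. For a voter $v$, the set
$$F_v=\{(c,K)\in D: v\in K\}$$
induces an acyclic digraph, since its arcs descend in her ranking.

**Step 1: a regular subgraph.** If $F_v$ is nonempty, a source of $F_v$ has all its in-neighbors outside $F_v$. So $y(D\setminus F_v)\ge\delta$, and this also holds if $F_v$ is empty. The average of $y(D\setminus F_v)$ over the voters is at most $\delta$, so equality holds throughout.

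It follows that every coalition in $D$ has exactly $pn$ voters, and that every $F_v$ is nonempty. Moreover, if we fix a source $s(v)$ of $F_v$, its in-neighborhood is exactly $D\setminus F_v$.

Let $W$ be the image of $s$, and let $\mu(w)>0$ be the fraction of voters with $s(v)=w$. From now on, take neighborhoods $\mathrm{In}$ and $\mathrm{Out}$ within $W$, and put $A(w)=W\setminus \mathrm{In}(w)$. If $w=s(v)$, then $A(w)=W\cap F_v$, so $A(w)$ is acyclic.

Since $(c,K)\to s(v)$ exactly when $v\notin K$, every out-neighborhood has $\mu$-weight $\delta$. A sink $u$ of $A(w)$ satisfies $\mathrm{Out}(u)\subseteq \mathrm{In}(w)$, so every in-neighborhood has weight at least $\delta$. The $\mu$-averages of the in-weights and out-weights are equal. Hence every in-neighborhood has weight exactly $\delta$, and
$$\mathrm{Out}(u)=\mathrm{In}(w)\quad\text{for every sink }u\text{ of }A(w).\tag{1}$$

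Suppose $\mathrm{In}(w_1)=\mathrm{In}(w_2)$ with $w_1\ne w_2$. Every out-neighborhood then contains both or neither of $w_1,w_2$. By (1), so does every in-neighborhood. We may therefore delete $w_2$ and give its weight to $w_1$, preserving all the weights of neighborhoods. After repeating this, distinct vertices have distinct in-neighborhoods.

**Step 2: two permutations.** Choose a sink $\phi(w)$ of each $A(w)$. By (1), $\phi$ is injective, so it is a permutation of $W$.

A source of $A(w)$ has its in-neighborhood inside $\mathrm{In}(w)$, with the same weight. Thus $w$ is the only source. The set $A(w)\setminus\{w\}$ contains $\mathrm{Out}(w)$ and so is nonempty. Choose a source $\sigma(w)$ of this set. Then
$$w\in \mathrm{In}(\sigma w)\subseteq \mathrm{In}(w)\cup\{w\}.\tag{2}$$
If $\sigma w_1=\sigma w_2$ with $w_1\neq w_2$, then (2) gives a 2-cycle on $w_1,w_2$. So $\sigma$ is also a permutation.

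By (2), $A(\sigma w)$ is obtained from $A(w)$ by removing $w$ and adding a set $U_w$. Comparing weights gives $\mu(U_w)=\mu(w)$.

By (1) and (2), we have $\phi\sigma w\to w$. Thus $\phi\sigma w$ lies in $A(\sigma w)$ but not in $A(w)$, so it lies in $U_w$. This gives $\mu(\phi\sigma w)\le\mu(w)$. Summing over $w$ forces equality for each $w$, and therefore
$$A(\sigma w)=\big(A(w)\setminus\{w\}\big)\cup\{\phi\sigma w\}.\tag{3}$$

**Step 3: a single orbit.** Let $O$ be an orbit of $\sigma$. As $w$ travels around $O$, only elements of $O$ leave $A(w)$. The set eventually returns to its initial state, so only elements of $O$ enter it. Hence $\phi(O)=O$, and any $z\notin O$ lies in all or none of the sets $A(w)$ with $w\in O$.

- If $z$ lies in none, it points to every element of $O$. By (1), it also receives an arc from every element of $\phi(O)=O$. This gives a 2-cycle.
- If $z$ lies in all, then by (1) no element of $O$ points to it. So $O\subseteq A(z)$. But $O$ contains the cycle $w\to\sigma w\to\cdots$, while $A(z)$ is acyclic.

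Thus $O=W$, and we may identify $W$ with $\mathbb Z_M$ so that $\sigma w=w+1$.

**Step 4: the cyclic subprofile.** By (3), the set $J_u=\{w:u\in A(w)\}$ is the cyclic interval from $t=\phi^{-1}(u)$ to $u$. Since $u$ is a sink of $A(t)$ and $u\to u+1$, we have $t\notin J_{u+1}$. So $|J_{u+1}|\le|J_u|$. Going around the cycle shows that all these intervals have the same length $Q$. Consequently,
$$A(w)=\{w,\dots,w+Q-1\},\qquad \mathrm{Out}(u)=\{u+1,\dots,u+M-Q\}.$$
Summing the weights of all out-neighborhoods gives $M\delta=M-Q$, so $Q/M=p$.

For each $w\in W$, choose a voter $v_w$ with $s(v_w)=w$. She belongs to every coalition in $A(w)$. She therefore ranks the parties of $w,w+1,\dots,w+Q-1$ in this order. She also ranks the last of them above the parties of all remaining vertices.

In particular, these parties are distinct, these voters are distinct, and together they form an $(M,Q)$-cyclic subprofile. Write $M=gN$ and $Q=gq$. Keeping only the indices divisible by $g$ gives an $(N,q)$-cyclic subprofile. ∎

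## B Proofs for Section 4

### Proof of Theorem 2

**Blocks.** Put $b=N-q+1$. The hypothesis says that $2N\le(d+1)b$.

For $s=0,\dots,d$, set $m_s=\lfloor b/2\rfloor$ when $s$ is even and $m_s=\lceil b/2\rceil$ when $s$ is odd. These numbers sum to $\lfloor(d+1)b/2\rfloor\ge N$. Decrease them until their sum is $N$. With subscripts taken modulo $d+1$, we have $m_{s-1}+m_s\le b$.

Split $\mathbb Z_N$ into consecutive, possibly empty, blocks of these sizes. Write $(s,j)$ for the element at offset $j\in\{0,\dots,m_s-1\}$ in block $s$. We will make the ranking of voter $(s,j)$ begin with
$$(s,j),\ (s,j+1),\ \dots,\ (s,m_s-1),\ \text{ then blocks } s+1,\dots,s+d-1 \text{ in order.}\tag{4}$$
This list omits $j+m_{s-1}\le N-q$ parties, so it suffices.

**Curves.** Let $e_0,\dots,e_d\in\mathbb R^d$ be the vertices of a regular simplex, with $|e_s|=1$ and $\langle e_s,e_t\rangle=-1/d$ for $s\ne t$. Define
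$$X_t(z)=|z|^2+1+2d\langle z,e_t\rangle .$$
For $0\le x\le\frac12$, let
$$\beta=1+\frac{1-x}{d},\qquad f(x)=\beta-\sqrt{\beta^2-x^2},\qquad \gamma_s(x)=(1-x)e_s+f(x)e_{s-1}.$$
The function $f$ is smooth, with $f(0)=f'(0)=0$. Since $\beta\le\frac32$, it also satisfies $f(x)\ge x^2/3$.

At $z=\gamma_s(x)$, direct expansion gives
$$|z|^2+1-2(1-x+f)=x^2+f^2-2\beta f=0 .$$
Also, any $z=\sum_i\alpha_ie_i$ satisfies $d\langle z,e_t\rangle=(d+1)\alpha_t-\sum_i\alpha_i$. Together these give
$$X_t(\gamma_s(x))=\begin{cases}2(d+1)(1-x)&\text{if }t=s,\\ 2(d+1)f(x)&\text{if }t=s-1,\\ 0&\text{otherwise.}\end{cases}\tag{5}$$

Next, choose $g_s\in\mathbb R^d$ with $\langle g_s,e_{s+i}\rangle=\frac id-\frac12$ for $i=0,\dots,d$. This is possible because the prescribed values sum to zero. Put
$$Y_s(z)=|z|^2+\langle g_s,z\rangle,\qquad\text{so that}\qquad Y_s(e_{s+i})=\tfrac12+\tfrac id .$$
The derivative of $Y_s(\gamma_t(x))$ at $x=0$ is $-2-\langle g_s,e_t\rangle\le-\frac32$.

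We can therefore fix $x_{-1}\in(0,\frac12]$ and $L\ge1$ such that, on $[0,x_{-1}]$, the curves $\gamma_t$ are disjoint and, for all $s$ and $t$,
$$\frac{d}{dx}Y_s(\gamma_t(x))\le-1,\qquad Y_s(\gamma_t(x))>Y_s(e_t)-\frac1{2d},\qquad 2(d+1)f'(x)\le Lx.\tag{6}$$
In particular, $0<Y_s<2$ on these arcs.

**Placement.** For $j\ge0$, define
$$\varepsilon_j=x_{j-1}^2,\qquad x_j=\frac{\varepsilon_j}{2L}.$$
The sequence $x_j$ is positive and strictly decreasing. Place party $(s,j)$ at $\gamma_s(x_j)$, and place voter $(s,j)$ at
$$w=-\frac{2d\,e_{s-1}+\varepsilon_jg_s}{2(1+\varepsilon_j)} .$$
The function $\Phi=X_{s-1}+\varepsilon_jY_s$ differs from $(1+\varepsilon_j)|z-w|^2$ by a constant. So this voter ranks the parties by increasing $\Phi$.

**Verification.** There are four kinds of parties.

1. *Block $s$, at offsets $j$ and later.* By (5) and (6), the derivative of $\Phi(\gamma_s(x))$ on $[0,x_j]$ is at most $Lx_j-\varepsilon_j<0$. So $\Phi$ increases with the offset and stays below $\varepsilon_jY_s(e_s)$.

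2. *Block $s+i$, with $1\le i\le d-1$.* Here $X_{s-1}=0$, so $\Phi=\varepsilon_jY_s$. This increases with the offset, and it lies between $\varepsilon_j\big(Y_s(e_{s+i})-\frac1{2d}\big)$ and $\varepsilon_jY_s(e_{s+i})$. Hence the parties of the first two kinds appear in the order (4), all with $\Phi<2\varepsilon_j$.

3. *Block $s$, at an offset $i<j$.* Here $\Phi>2(d+1)x_i^2/3\ge2x_{j-1}^2=2\varepsilon_j$.

4. *Block $s-1$.* Here $\Phi>2(d+1)(1-x_{-1})\ge3>2\varepsilon_j$.

This proves (4). The parties occupy distinct points, so a small generic perturbation of the voters removes any ties among the remaining parties while preserving these strict inequalities. ∎

### Proof of Corollary 1

Choose a rational $q/N$ with $p\le q/N<r$ and $q/N\le\frac{d-1}{d+1}$. Theorem 2 and Proposition 1 give a $d$-Euclidean profile with $\rho(\Pi,p)\le\rho(\Pi,q/N)=q/N<r$. Apply Lemma 1(1) to $\Pi_k$ and to a $d$-Euclidean $k$-expansion. ∎

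### Proof of Theorem 3

Put $a=N-q\ge1$. For $t\ge4$, a *$t$-frame* is an integer sequence $(x_i)_{i\in\mathbb Z}$ satisfying
$$x_{i+t}=x_i+N,\qquad x_{i+1}>x_i,\qquad x_{i+2}-x_i\ge a+1 .$$
Read modulo $N$, a frame selects $t$ voters and $t$ parties. Since $x_{i+t-2}=x_{i-2}+N\le x_i+q-1$, voter $x_i$ ranks the selected parties in the order $x_i,x_{i+1},\dots,x_{i+t-1}$.

For $l\in\mathbb Z_t$, let $H_l$ be the open half-space of points closer to party $x_{l-1}$ than to party $x_l$. No point lies in every $H_l$. The convex set $Z_i=\bigcap_{l\ne i}H_l$ contains voter $x_i$.

*Claim: any points $z_i\in Z_i$, one for each $i\in\mathbb Z_t$, are affinely independent.*

Otherwise, an affine dependence gives two disjoint sets of indices whose points have intersecting convex hulls. For each $l$, one of these sets omits $l$, so its hull lies in $H_l$. A common point of the two hulls would thus lie in every $H_l$. This proves the claim.

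**Even $d$.** Let $t=d+2$. If $\frac{q-1}{N}\ge\frac d{d+2}$, then $2N/t\ge a+1\geq2$. So $x_i=\lfloor iN/t\rfloor$ is a frame. The claim then gives $d+2$ affinely independent points in $\mathbb R^d$, a contradiction.

**Odd $d$.** Let $t=d+1$, and suppose $\frac{q-1}{N}>\frac{d-1}{d+1}$. Equivalently, $2N/t>a+1$. By the claim, voters $x_1,\dots,x_t$ of any frame span a full-dimensional simplex. Call its orientation the *sign* of the frame.

Suppose two frames $x$ and $x'$ differ only in that $x_i'=x_i+1$ for one residue $i$ modulo $t$. Then
$$x_i<x_i'<x_{i+1}<\dots<x_{i+t-2}\le x_i+q-1 .$$
So voter $x_i$ ranks the parties of $x'$ in the same order as voter $x_i'$ does. Both voters therefore lie in the set $Z_i$ defined by $x'$. By the claim, moving one to the other along a segment keeps the simplex nondegenerate. Hence $x$ and $x'$ have the same sign.

Now let $\Omega$ be the set of real sequences satisfying
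$$\xi_{i+t}=\xi_i+N,\qquad \xi_{i+1}-\xi_i>1,\qquad \xi_{i+2}-\xi_i>a+1 .$$
This is an open convex subset of $\mathbb R^t$. It contains $\xi_i=iN/t$, and it is invariant under shifting the index. Rounding any point of $\Omega$ down gives a frame.

Choose $\xi\in\Omega$ with no integer coordinate. Join it to its shift $(\xi_{i+1})_i$ by a generic polygonal path in $\Omega$, along which the coordinates cross integers one at a time. The rounded frames all have the same sign.

However, the last frame is a cyclic shift of the first. Since $t$ is even, this is an odd permutation of the voters, and it reverses the sign. This is a contradiction. ∎

### Proof of Proposition 2

Let $\mathcal K$ be the family of convex hulls of sets of at least $pn$ voters. If $z\in\operatorname{conv}K$, then no challenge $(c,K)$ beats a party nearest to $z$. Indeed, the points strictly closer to $c$ than to a given party form a convex set.

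So if the members of $\mathcal K$ have a common point, then $\rho=1$. When $p>\frac d{d+1}$, any $d+1$ members share a voter, and Helly's theorem gives such a point.

Now suppose that $\delta=1-p<\frac2{2d+1}$ and that there is no common point. Call an intersection of between 1 and $d$ members a *cell*. Every cell contains at least $(1-d\delta)n>\delta n/2$ voters.

We construct cells $I_0,\dots,I_d$ and points $z_i\in I_i$ with two properties:

- every member of $\mathcal K$ that meets $I_i$ contains $z_i$;
- $z_l\notin I_i$ whenever $l<i$.

Given $z_0,\dots,z_{i-1}$ with $i\le d$, let $T$ be their convex hull, which is empty if $i=0$. Some cell misses $T$. Otherwise, Helly's theorem in the affine hull of $T$, whose dimension is at most $d-1$, would give a common point of $\mathcal K$.

Choose a linear function $g$ that is larger on this cell than anywhere on $T$. We may take $g$ generic, so that it has a unique minimizer on each cell. Let $I_i$ be a cell maximizing $\min g$, and let $z_i$ be its minimizer. Then $I_i$ misses $T$, which gives the second property.

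For the first property, suppose $K\in\mathcal K$ meets $I_i$. Consider $K$, the members defining $I_i$, and the half-space $\{g\le g(z_i)\}$. Any subfamily without the half-space intersects, since $K$ meets $I_i$. Any subfamily consisting of the half-space and at most $d$ members intersects, by the choice of $I_i$. By Helly's theorem, all these sets share a point, and that point must be $z_i$.

For $l<i$, some member defining $I_i$ misses $z_l$ and therefore misses $I_l$. So the cells $I_i$ are disjoint. A member missing two of the points $z_i$ would miss two of these cells, and hence more than $\delta n$ voters, which is impossible.

Finally, give weight $\frac1{d+1}$ to a party nearest to each $z_i$. Every challenge then beats weight at most $\frac1{d+1}$. ∎

## C Proofs for Section 5

### Proof of Theorem 4

Sufficiency follows from Theorem 2 and Proposition 1. For necessity, if $p\le\frac12$, the required inequality holds automatically in both cases. If $p>\frac12$, Theorem 1 gives an $(N,q)$-cyclic subprofile. It is again $d$-Euclidean, so Theorem 3 applies. ∎

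### Proof of Corollary 2

The first case follows from Lemma 1(3) and the proof of Corollary 1. The lower bounds in the other two cases are Proposition 2. For the upper bound in the second case, Theorem 2 gives a $d$-Euclidean $(d+1,d)$-cyclic profile. By Proposition 1 and monotonicity, it has $\rho\le\frac d{d+1}$ for all $p\le\frac d{d+1}$. ∎

### Proof of Corollary 3

Let $T$ be the top component, and restrict $\mu$ to $T$. Since $n$ is odd, a challenge $(c,K)$ beats only parties that $c$ defeats by a strict majority. No party outside $T$ defeats a party in $T$.

By the minimax theorem, there is a distribution $y$ on $T$ for which
$$1-\rho(\Pi,\tfrac12)\le\min_{b\in T}\sum_{c\text{ defeats }b}y(c)\le\sum_{\substack{b,c\in T\\ c\text{ defeats }b}}y(b)y(c)=\frac{1-\sum_by(b)^2}{2}\le\frac12-\frac1{2\ell}.$$

For odd $\ell\geq3$, Theorem 2 gives a 3-Euclidean $(\ell,\frac{\ell+1}2)$-cyclic profile. Each party $c$ defeats $c+1$, so all $\ell$ parties lie in the top component. A coalition of at least half the voters has at least $\frac{\ell+1}2$ of them. Proposition 1 therefore gives $\rho(\Pi,\frac12)=\frac{\ell+1}{2\ell}$. ∎
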